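# Harmonic Hessian consensus: Near-tight round complexity of global Newton-type optimization over networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $n$ agents that minimize the average of smooth, strongly convex costs over a connected graph of diameter $\Delta$. We adopt the premise behind GIANT and Network-GIANT: at every point, the arithmetic mean of the local Hessians is at most $1+\eta$ times their harmonic mean, with $\eta\le1$. For quadratic costs, $O(\Delta\log(1/\epsilon))$ communication rounds then suffice. We show that general costs can be polynomially harder. Let $r(m)$ be the smallest positive radius of a ball containing $m$ agents. We give a randomized algorithm that takes $O((\Delta+n\eta\,r(n\eta))\log(1/\epsilon))$ rounds for every condition number $\kappa$. Among bounds independent of $\kappa$ and of the dimension, this is optimal up to logarithmic factors whenever balls of equal radius have comparable sizes or the diameter is polylogarithmic. For polylogarithmic diameter we also determine the dependence on $\kappa$: the complexity is $\tilde\Theta(1+\min\{n\eta,\sqrt{\eta\kappa}\})$. The lower bounds use high-dimensional costs. They hold for randomized protocols with messages of any size, and depend only polylogarithmically on the number of local gradient, Hessian and minimization calls per round.

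## I. Introduction

Newton's method is attractive because ill-conditioning does not slow it down, but in a network its Hessians are expensive to transmit. GIANT [2] avoids this cost by averaging local Newton directions, which replaces the global Hessian by the harmonic mean of the local ones. Network-GIANT [1] does the same without a server. Both rest on the premise that the two means are close. We ask how fast *any* protocol can converge from an arbitrary starting point under this premise, and how the answer depends on the network.

**Related Work:** The condition-free guarantees of GIANT hold for quadratic costs or near the solution [2]. For Network-GIANT, semi-global convergence is shown in [1]. The authors of [3] add an explicit global rate for small step-sizes, and an asymptotic rate under an additive bound on the difference between the two means.

Most other work assumes that the local Hessians are within distance $\delta$ of their average. For strong convexity $\mu$, about $\sqrt{\delta/\mu}$ averaging steps are then sufficient [4], [5], and necessary for span-type methods [6]. The harmonic premise only gives $\delta\le\sqrt\eta L$ in mean square, where $L$ is the smoothness constant, so [5] yields $\eta^{1/4}\sqrt\kappa$ steps. Preconditioning by one agent's cost [7]–[9] yields $(2+n\eta)^2$ steps. The lower bounds for relatively smooth problems [10], [11] concern a single first-order oracle, and those of [12] concern networks without similarity.

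**Main Contributions:** We give two algorithms and two lower bounds. Up to logarithmic factors, the optimal number of rounds among guarantees independent of $\kappa$ and of the dimension is as follows.

| Network | Quadratic costs | General costs |
|---|---|---|
| Star, complete graph, expander | $1$ | $1+n\eta$ |
| Square grid | $\sqrt n$ | $\sqrt n+(n\eta)^{3/2}$ |
| Ring | $n$ | $n+(n\eta)^2$ |

When dependence on $\kappa$ is allowed, we improve $\eta^{1/4}\sqrt\kappa$ to $\sqrt{\eta\kappa}$, again up to logarithms. On graphs of polylogarithmic diameter the better of our two algorithms is near-optimal for all $n$, $\kappa$ and $\eta\le1$. In particular, for fixed $\eta$ and $n\ge\sqrt\kappa$, no protocol on these graphs improves the worst case of accelerated gradient descent by more than logarithmic factors.

**Organization:** Section II states the problem and Section III the algorithms. Section IV proves the upper bounds and Section V the lower bounds. Section VI concludes.

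## II. Problem Formulation

Each of $n\ge2$ agents holds a cost $f_i:\mathbb R^d\to\mathbb R$. They seek the minimizer $x^\star$ of $f=\operatorname{avg}_i f_i$, with value $f^\star$.

*Notation:* $\operatorname{avg}_i$, or a bar, denotes the average over all agents, and $f_S$ is the average cost over a set $S$. We write $D_g(x,y)=g(x)-g(y)-\nabla g(y)^T(x-y)$ and abbreviate $D_{f_i},D_{f_S}$ to $D_i,D_S$. The letters $c,C$ denote positive absolute constants, respectively small and large, which may change between occurrences.

**Assumption 1 (Strong convexity and smoothness).** Each $f_i$ is $C^2$ and $\mu I\preceq\nabla^2f_i\preceq LI$, with $\mu>0$. We set $\kappa=L/\mu$.

**Assumption 2 (Harmonic gap).** For some $\eta\in(0,1]$ and every $x$,
$$\nabla^2f(x)\preceq(1+\eta)H(x),\qquad H(x)=\big(\operatorname{avg}_i\nabla^2f_i(x)^{-1}\big)^{-1}.$$

Given a common starting point $x^0$, we call $x$ an *$\epsilon$-solution*, for $\epsilon\le1/2$, if
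$$f(x)-f^\star\le\epsilon E_0,\qquad E_0=\nabla f(x^0)^T(x^0-x^\star).$$
The quantity $E_0=f(x^0)-f^\star+D_f(x^\star,x^0)$ is affine invariant. It lies between the initial gap and $2\kappa$ times that gap.

**GIANT.** With step-size $1/(1+\eta)$, GIANT is the iteration $x^{k+1}=x^k-(1+\eta)^{-1}H(x^k)^{-1}\nabla f(x^k)$. Since $H\preceq\nabla^2f\preceq(1+\eta)H$, on quadratic costs it at least halves the error in the Hessian norm at each step. Quadratic problems therefore take $O(\Delta\log(1/\epsilon))$ rounds.

## III. Two Newton-Type Algorithms

The agents are the nodes of a connected undirected graph of diameter $\Delta$. For real $m\le n$, let $r(m)$ be the least positive integer such that some ball of that radius contains at least $m$ agents.

In a *protocol*, the agents know the graph and the parameters, and share random bits. In each round every agent makes at most $Q$ adaptive calls to its own cost and then sends arbitrary messages to its neighbors. A call returns either

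- the value, gradient and Hessian of $f_i$ at a chosen point, or
- the exact minimizer of $f_i(x)+\frac\lambda2\|x\|^2-p^Tx$, for chosen $p$ and $\lambda\ge0$.

After the last round each agent may make $Q$ more calls and outputs a point. The protocol *solves* a problem if all outputs are $\epsilon$-solutions with probability at least $2/3$.

Our algorithms use $O(1)$ calls per round and messages of $O(1)$ vectors. They compute averages along breadth-first trees, in $O(\Delta)$ rounds over the network and $O(r)$ rounds over a ball of radius $r$.

The first algorithm preconditions the network by a ball of at least $n\eta$ agents, and the ball by one random member. It combines Bregman steps [7], [8] with an inner loop in the style of gradient sliding [13].

> **Algorithm 1**
>
> **Initialize:** a ball $S$ of radius $r(n\eta)$ with $|S|\ge n\eta$, $\ \Lambda=2+n\eta$, $\ T=\lceil54\Lambda\rceil$.
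>
> **For** $k=0,1,\dots$
> 1. Compute $\nabla f(x^k)$ over the network.
> 2. Draw $i\in S$ and $T_k\in\{1,\dots,T\}$ uniformly and independently. Set $u^0=x^k$.
> 3. For $t=0,\dots,T_k-1$, compute inside $S$
> $$g^t=\nabla f(x^k)+3\big(\nabla f_S(u^t)-\nabla f_S(x^k)\big),$$
> $$u^{t+1}=\operatorname*{argmin}_u\ (g^t)^Tu+9\Lambda D_i(u,u^t).$$
> 4. Broadcast $x^{k+1}=u^{T_k}$.

The second algorithm averages local minimizers as in DANE [7] and adds proximal-point momentum [14]. It has the form of AIDE [15] with a single inner step, linearized at $x^k$. What is new is its rate under Assumption 2.

> **Algorithm 2**
>
> **Initialize:** $y^0=x^0$, $\ \lambda=3\max\{\mu,\eta L\log(1+2\kappa)\}$, $\ \theta=\sqrt{\mu/(\lambda+\mu)}$.
>
> **For** $k=0,1,\dots$
> $$x_i^{k+1}=\operatorname*{argmin}_x\ f_i(x)+\big(\nabla f(x^k)-\nabla f_i(x^k)\big)^Tx+\tfrac\lambda2\|x-y^k\|^2,$$
> $$x^{k+1}=\operatorname{avg}_ix_i^{k+1},\qquad y^{k+1}=x^{k+1}+\tfrac{1-\theta}{1+\theta}(x^{k+1}-x^k).$$

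*Remark 1.* On quadratic costs, every local minimization above is a damped or regularized Newton step with a local Hessian. Without regularization and momentum, Algorithm 2 then coincides with unit-step GIANT.

## IV. Convergence Analysis

We first record two consequences of the harmonic gap.

**Lemma 1.** Let $A_i=\nabla^2f_i(x)$ satisfy Assumption 1. Assumption 2 at $x$ is equivalent to
$$\operatorname{avg}_i(A_i-\bar A)A_i^{-1}(A_i-\bar A)\preceq\eta\bar A.\tag{1}$$
It implies $\operatorname{avg}_i(A_i-\bar A)^2\preceq\eta L\bar A$. It also implies that, for every nonempty $S$, each of $\nabla^2f$ and $\nabla^2f_S$ is at most $2+n\eta/|S|$ times the other.

*Proof.* The left side of (1) equals $\bar AH^{-1}\bar A-\bar A$, which gives the equivalence. The second claim follows from $A_i^{-1}\succeq I/L$.

Put $W_i=\bar A^{-1/2}A_i\bar A^{-1/2}$. Then $\sum_i(W_i+W_i^{-1}-2I)\preceq n\eta I$, and every summand is positive semidefinite. By convexity of the matrix inverse, the average $W_S$ over $S$ satisfies $W_S+W_S^{-1}\preceq(2+n\eta/|S|)I$. ∎

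**Theorem 1 (Condition-free rate).** Under Assumptions 1 and 2, Algorithm 1 solves the problem in
$$O\big((\Delta+n\eta\,r(n\eta))\log(1/\epsilon)\big)\quad\text{rounds.}$$

*Proof.* Lemma 1 gives $D_S/3\le D_f\le3D_S$ and $D_f\le\Lambda D_i$. Fix $x=x^k$ and define
$$\phi(u)=f(x)+\nabla f(x)^T(u-x)+3D_S(u,x).$$
Then $g^t=\nabla\phi(u^t)$, $\ \phi\ge f$, $\ D_\phi=3D_S\le9\Lambda D_i$, and
$$\phi(x^\star)-f^\star=3D_S(x^\star,x)-D_f(x^\star,x)\le\tfrac83D_S(x^\star,x).$$
For the analysis, continue the inner loop up to $u^{T+1}$. The three-point identity and the optimality of $u^{t+1}$ give
$$\begin{aligned}9\Lambda\big[D_i(x^\star,u^t)-D_i(x^\star,u^{t+1})\big]&=9\Lambda D_i(u^{t+1},u^t)+(g^t)^T(u^{t+1}-x^\star)\\&\ge\phi(u^{t+1})-\phi(x^\star)+3D_S(x^\star,u^t).\end{aligned}$$
Let $V(u)=f(u)-f^\star+3D_S(x^\star,u)$. Sum over $t=0,\dots,T$, using $\phi(u^{T+1})\ge f^\star$ and $3D_S(x^\star,u^0)\ge\phi(x^\star)-f^\star$. This yields
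$$\sum_{t=1}^TV(u^t)\le9\Lambda D_i(x^\star,x)+\tfrac83T\,D_S(x^\star,x).$$
Averaging over $i$ and $T_k$ gives $\mathbb E[V(x^{k+1})\mid x^k]\le\frac{17}6D_S(x^\star,x^k)\le\frac{17}{18}V(x^k)$. Since $V(x^0)\le9E_0$, Markov's inequality shows that $O(\log(1/\epsilon))$ iterations suffice. Each takes $O(\Delta+T\,r(n\eta))$ rounds, and $r(n\eta)\le\Delta$. ∎

**Theorem 2 (Accelerated rate).** Under Assumptions 1 and 2, Algorithm 2 satisfies $f(x^k)-f^\star\le2(1-\theta)^k(f(x^0)-f^\star)$. It therefore solves the problem in
$$O\Big(\Delta\big(1+\sqrt{\eta\kappa\log(2\kappa)}\big)\log(1/\epsilon)\Big)\quad\text{rounds.}$$

*Proof.* Write $x,y,x_i^+,x^+$ for $x^k,y^k,x_i^{k+1},x^{k+1}$, and let $G(u)=\operatorname{avg}_iD_i(u,x_i^+)$. Then $f-G$ is affine with gradient $\lambda(y-x^+)$, and $G(u)\ge\frac\mu2\|u-x^+\|^2$.

We first show that $G(x^+)\le G(x)/2$. Put $d_i=x_i^+-x^+$ and $\zeta_i=\nabla(f_i-f)(x)-\nabla(f_i-f)(x^+)$. The optimality conditions and $\bar d=0$ give
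$$G(x^+)\le\operatorname{avg}_i\big(\nabla f_i(x_i^+)-\nabla f_i(x^+)\big)^Td_i=\operatorname{avg}_i(\zeta_i-\lambda d_i)^Td_i\le\frac{\operatorname{avg}_i\|\zeta_i\|^2}{4\lambda}.$$
Let $\sigma(s)$ be the second derivative of $s\mapsto G(x^++s(x-x^+))$. Lemma 1 and Minkowski's inequality give $\operatorname{avg}_i\|\zeta_i\|^2\le\eta L\big(\int_0^1\sqrt\sigma\big)^2$. Moreover,
$$\tfrac\mu4\|x-x^+\|^2\le\int_0^1\min\{s,1-s\}\,\sigma(s)\,ds=G(x)+G(x^+)-2G\big(\tfrac{x+x^+}2\big).$$
For $w(s)=\min\{s,1-s\}+1/(4\kappa)$ we therefore have $\int w\sigma\le2(G(x)+G(x^+))$, while $\int1/w=2\log(1+2\kappa)$. By Cauchy–Schwarz and the choice of $\lambda$, $G(x^+)\le\frac13(G(x)+G(x^+))$, as claimed.

Since $\theta\le1/2$, we have $G(x^+)\le(1-\theta)G(x)$. With $z=(1-\theta)x+\theta x^\star$ it follows that
$$\begin{aligned}(1-\theta)f(x)+\theta f^\star-f(x^+)&\ge\lambda(y-x^+)^T(z-x^+)+\tfrac{\theta\mu}2\|x^\star-x^+\|^2\\&\ge\tfrac\lambda2\big(\|z-x^+\|^2-\|z-y\|^2+\theta^3\|x^\star-y\|^2\big).\end{aligned}$$
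The last step uses $\lambda\|y-x^+\|^2+\theta\mu\|x^\star-x^+\|^2\ge\frac{\lambda\theta\mu}{\lambda+\theta\mu}\|x^\star-y\|^2$.

Define $v^k$ by $(1+\theta)y^k=x^k+\theta v^k$. Then
$$z-x^+=\theta(x^\star-v^{k+1}),\qquad z-y=\theta\big[(1-\theta)(x^\star-v^k)+\theta(x^\star-y)\big].$$
By convexity of the squared norm, $f(x^k)-f^\star+\frac{\lambda\theta^2}2\|x^\star-v^k\|^2$ contracts by the factor $1-\theta$. Finally, $v^0=x^0$ and $\lambda\theta^2\le\mu$. ∎

## V. Lower Bounds

In this section $x^0=0$ and $\epsilon\le1/128$. The statements hold on every connected graph. They concern protocols that solve all problems satisfying Assumptions 1 and 2 with the stated parameters.

Every such protocol needs $\Delta$ rounds. To see this, give all agents the cost $\frac\mu2\|x\|^2$ and add $\pm x_1$ at one end of a diameter. Any $\epsilon$-solution reveals the sign, which cannot reach the other end sooner.

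**Theorem 3 (Lower bound for given $\kappa$).** For every $\eta\in(0,1]$, $\kappa\ge1$ and $m\in\{1,\dots,n\}$, there is a dimension $d\le n^C$ in which the number of rounds is at least
$$\left\lceil\frac{c\,r(m)}{\log n}\right\rceil\left\lfloor\frac{c\min\{n\eta/m,\sqrt{\eta\kappa}\}}{\log(nQ)}\right\rfloor.$$

**Theorem 4 (Condition-free lower bound).** Let $1/n\le\eta\le1$ and $\nu=\min_{1\le m\le n\eta}r(m)/m$. There are $d,\kappa\le n^{C\log n}$ for which the number of rounds is at least
$$c\,\nu\,(n\eta)^2/\log^{11}(nQ).$$

**Corollary 1.** Up to polylogarithmic factors in $n$, $Q$ and $1/\epsilon$, the following hold in the worst case over the dimension.

1. If balls of equal radius have sizes within a constant factor, or if $\Delta$ is polylogarithmic in $n$, the optimal number of rounds in the worst case over $\kappa$ is $\Delta+n\eta\,r(n\eta)$.
2. If $\Delta$ is polylogarithmic in $n$, the optimal number of rounds for given $\kappa$ is $1+\min\{n\eta,\sqrt{\eta\kappa}\}$.

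*Proof.* If $n\eta<1$, both claims follow from Theorem 1 and the diameter bound. Assume $n\eta\ge1$.

Suppose ball sizes are within a factor $\Gamma$, and let $1\le m\le m'\le n$ and $k=\lceil\Gamma m'/m\rceil$. Either $\Delta\le3k\,r(m)$, or a shortest path carries $k$ disjoint balls of radius $r(m)$ inside one ball of radius $3k\,r(m)$. In both cases $r(m')\le3k\,r(m)$, so $\nu\ge r(n\eta)/(6\Gamma n\eta)$. On any graph, $\nu\ge r(n\eta)/(\Delta n\eta)$. Theorems 1 and 4 now give the first claim.

The second follows from Theorems 1–3 with $m=1$. Theorem 2 is needed only when $\kappa\le n^2$. ∎

The idea of both proofs is that solving the problem requires finding a hidden path in a binary tree. At each fork one edge is cheap to stretch for all agents in the same way. The other is cheap for each group of agents in a different way, and is therefore expensive on average. A single group cannot tell the two apart. The path argument is a form of pointer chasing [16]. Hiding coordinates by flat regions and nearly orthogonal directions follows [17].

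### A. Hidden paths

We use the following result.

**Theorem 5 (Random partitions [18], [19]).** For every metric space on $n\ge2$ points and every $D>0$, there is a random partition into parts of diameter at most $D$ such that any ball of radius $s$ meets more than one part with probability at most $Cs\log n/D$.

Take $D=r(m)-1$, or the partition into singletons if $r(m)=1$. For an absolute $c_0\le1/2$ and any integer $1\le t\le\lceil c_0r(m)/\log n\rceil$, we obtain an *$(m,t)$-partition*: its parts have at most $m$ agents, and each ball of radius $t-1$ lies within one part with probability at least $1/2$.

Fix levels $j=0,\dots,J$ with $J\le\log_2n$. Each has such a pair $(m_j,t_j)$, with $t_j\le t_J$, and a depth $\ell_j\le n$. A *level-$j$ tree* is a complete binary tree of depth $\ell_j$ with the following independent data at every inner vertex $v$.

- An $(m_j,t_j)$-partition. It determines a map $\iota_v$ from the agents to a finite abelian group, constant on each part and different on different parts.
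- A fair coin, which makes one of the two edges below $v$ *rigid* ($\sigma_e=1$) and the other *slack* ($\sigma_e=0$).
- A uniform group element $\pi_e$ for each of the two edges.

The *label* of agent $i$ on $e$ is $\pi_e+\sigma_e\iota_v(i)$. The path of rigid edges from the root is the *spine*, and its leaf is the *target*.

There is one *main tree*, of level $J$. An edge of any tree may host a fixed collection of independent trees of lower levels, called *masks*. Every leaf carries the bit 1, except that the target of a mask hosted by $e$ carries $\sigma_e$. An agent that *reads* an inner vertex learns its own two labels there. Reading a leaf reveals its bit.

**Lemma 2.** Suppose each agent reads at most $Q'$ vertices per round. Let $b\ge C\log(nQ')$ be an integer, and suppose $t_j\lfloor\ell_j/b\rfloor\ge t_J$ for all $j<J$. With probability at least $1/2$, nobody reads the main target in the first $t_J\lfloor\ell_J/b\rfloor$ rounds.

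*Proof.* A subtree is *touched* when one of its vertices, or a vertex of a mask nested in it at any depth, is read. Call a mask *young* for $t_J$ rounds, starting with the round in which it is first touched. We analyze a modified execution in which all leaves of young masks return 1. It equals the true execution unless the target of a young mask is read.

Fix a level-$j$ tree and divide time into phases of $t_j$ rounds. For the main tree, start at round 1. For a mask, start at the round of its first touch and stop when it ceases to be young. That starting round is determined by the randomness outside the mask.

At the start of a phase, let $v$ be the first spine vertex with an untouched subtree. Condition on $v$ and on all randomness outside its subtree. This determines the past execution, and the data inside the subtree keep their original law. Throughout the phase, all leaves in the subtree and in its masks return 1. Masks touched earlier have known ages, and all others are young whenever they are read in this phase. Thus the answer to each possible read does not depend on other reads made during the phase.

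Fix an agent and let $B$ be its ball of radius $t_j-1$. Its reads during the phase depend on the subtree only through the labels of agents in $B$, including their labels in masks. Call a vertex *blind* if its partition does not split $B$. At a blind vertex the labels of $B$ are independent of the coin. The labels in masks are independent of all coins of the tree under consideration. Hence, given the partitions and these labels, the coins at blind vertices are independent and fair.

By Hoeffding's inequality, fewer than $b/4$ of the first $b$ spine vertices from $v$ are blind with probability at most $e^{-b/8}$. A vertex $b$ levels below $v$, whose path from $v$ has at least $b/4$ blind vertices, is on the spine with conditional probability at most $2^{-b/4}$. The agent touches the subtrees of at most $nQ'$ such vertices. Summing over agents, $v$ advances by more than $b$ levels during the phase with probability at most $2n^2Q'e^{-b/8}$.

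There are at most $\lfloor\ell_j/b\rfloor\le n$ phases. The target is therefore read in this period with conditional probability at most $2n^3Q'e^{-b/8}$. The whole horizon has at most $n^2$ rounds, so at most $n^4Q'$ masks are touched. The total failure probability is at most $4n^7Q'^2e^{-b/8}\le1/2$. ∎

### B. From trees to costs

Call positive semidefinite matrices $(A_i)$ *$\eta$-balanced* if
$$\bar v^T\bar A\bar v\le(1+\eta)\operatorname{avg}_iv_i^TA_iv_i\quad\text{for all }v_1,\dots,v_n.$$
For positive definite matrices this is the condition in Assumption 2, because the least value of $\operatorname{avg}_iv_i^TA_iv_i$ for given $\bar v$ is $\bar v^TH\bar v$. Balance is preserved by sums and by maps $A_i\mapsto U^TA_iU$. By Cauchy–Schwarz, it holds whenever, for some $M\succeq0$ and positive scalars,
$$w_iM\preceq A_i\preceq w_i'M,\qquad(\operatorname{avg}_iw_i')(\operatorname{avg}_i1/w_i)\le1+\eta.\tag{2}$$

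Let $h$ be the function that vanishes on $(-\infty,1]$ and has $h''(z)=(1-|z-2|)_+$. It is convex and $C^2$, with $(z-2)_+\le h(z)\le z_+$ and $h(z)=z-2$ for $z\ge3$.

We will construct functions $F_i(\xi)$ of $N$ coordinates, including a coordinate $s_v$ for each vertex of the main tree. Each $F_i$ is a sum of nonnegative $C^2$ *terms*. The coordinates of each term are fixed in advance, and agent $i$ can determine a term by reading one vertex. The next lemma compresses these functions into a dimension in which one call reveals few terms.

**Lemma 3.** Let $0<\tau\le1\le Z\le R$ and $L_0\ge1$. Put $P=100R^2/\tau^2$ and $\mu=9Z/(128R^2)$. Suppose that:

- **(a)** Each term depends on at most $k$ coordinates. It vanishes when a designated subset of them, its *triggers*, lies in $[-\tau,\tau]$. Each coordinate triggers at most $k$ terms.
- **(b)** If $\|\xi\|_\infty\le4R$ and at most $P$ coordinates exceed $\tau/2$ in absolute value, then $0\preceq\nabla^2F_i\preceq L_0I$ and $(\nabla^2F_i+\frac\mu2I)$ is $\eta_0$-balanced.
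- **(c)** $h(Z-s_{\rm root})+\bar F(\xi)\ge Z/32$ whenever $s_{\rm target}\le Z/2$.
- **(d)** Some $\xi^\circ\in\{0,Z\}^N$ has $s_{\rm root}=Z$, $\|\xi^\circ\|\le R/3$ and $\bar F(\xi^\circ)\le Z/128$.

Then there are costs in dimension $O(k^4P^2\log N)$ satisfying Assumptions 1 and 2 with parameters $\mu$, $CL_0$ and $C\eta_0$. Every call can be simulated by $\operatorname{poly}(k,P,L_0/\mu)$ reads. An agent holding an $\epsilon$-solution can read the main target with $P$ further reads.

*Proof.* Let $U$ have $N$ unit rows with pairwise inner products at most $\gamma=1/(4k^2P)$ in absolute value. Random signs provide such rows in the stated dimension. Any set of at most $2k^2P$ rows has Gram matrix between $\frac12I$ and $\frac32I$.

It follows that, for $\|x\|\le4R$, at most $P$ coordinates of $Ux$ exceed $\tau/2$ in absolute value. Within distance $\tau/2$ of $x$, only the terms triggered by these coordinates can be nonzero. There are at most $kP$ such terms, involving at most $k^2P$ coordinates. Restricting (b) to those coordinates and using the Gram bound, the matrices $\nabla^2(F_i\circ U)+\mu I$ are $\eta_0$-balanced and lie between $\mu I$ and $3L_0I$.

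Let $\chi$ be a fixed smooth radial cutoff, equal to 1 up to radius 2 and to 0 beyond radius 3. Define
$$f_i(x)=h\big(Z-(Ux)_{\rm root}\big)+\chi(x/R)F_i(Ux)+\tfrac\mu2\|x\|^2+CL_0R^2h(\|x\|/R)^2.$$

*Assumptions.* The last summand is convex and vanishes for $\|x\|\le R$. Its Hessian is $O(L_0)$ everywhere, and is at least a large multiple of $L_0I$ for $\|x\|\ge2R$. Both assumptions are thus immediate for $\|x\|\le2R$ and for $\|x\|\ge3R$.

In between, we use that $F_i\circ U$ vanishes near the origin. Integration along rays and the product rule bound the Hessian of the second summand by $O(L_0)$, so $\nabla^2f_i\succeq L_0I$. Now let $g_i=(F_i-\bar F)\circ U$. Lemma 1 gives $\operatorname{avg}_i(\nabla^2g_i)^2\preceq9\eta_0L_0^2I$. Integrating along rays, the root mean squares of $\|\nabla g_i\|$ and $g_i$ are $O(\sqrt{\eta_0}L_0R)$ and $O(\sqrt{\eta_0}L_0R^2)$. Hence $\operatorname{avg}_i(\nabla^2f_i-\nabla^2f)^2\preceq C\eta_0L_0^2I$, and (1) holds with $C\eta_0$.

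*Solutions.* Let $\mathcal I$ consist of the support of $\xi^\circ$ and all coordinates of the terms it triggers, so that $|\mathcal I|\le2k^2P$. Put $x^\circ=U_{\mathcal I}^T(U_{\mathcal I}U_{\mathcal I}^T)^{-1}\xi^\circ_{\mathcal I}$. Then $\|x^\circ\|^2\le2R^2/9$, and $Ux^\circ$ agrees with $\xi^\circ$ on $\mathcal I$. Its other coordinates are at most $\gamma\sqrt{|\mathcal I|}R\le\tau$ in absolute value. Thus $f^\star\le f(x^\circ)\le Z/64$.

On the sphere of radius $R$ we have $f\ge9Z/256$. By convexity, the set $\{f\le3Z/128\}$ lies inside that sphere. There, $\bar F\circ U$ is convex and minimized at 0. With $s=(Ux^\star)_{\rm root}$,
$$0=\nabla f(x^\star)^Tx^\star\ge\mu\|x^\star\|^2-h'(Z-s)\,s.$$
This forces $s\le Z$, so $E_0=h'(Z)s\le Z$. An $\epsilon$-solution therefore has $f\le3Z/128$. It lies inside the sphere, and by (c) its target coordinate exceeds $Z/2$. At most $P$ leaves have such a coordinate.

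*Calls.* An evaluation needs at most $kP$ reads, and none if $\|x\|>3R$. For a minimization, run projected gradient descent on the ball of radius $4R$. After $O((L_0/\mu)\log P)$ evaluations, the iterate is within $\tau/4$ of the constrained minimizer. The reads at that iterate determine $f_i$ within distance $\tau/2$, and hence determine this minimizer exactly. If it is interior, it is the answer. Otherwise the answer is the unique stationary point in $\{\|x\|>3R\}$, where $f_i$ is known without reads. ∎

Below, $\eta_0=c\eta$ is chosen so that Lemma 3 yields Assumption 2. By Lemmas 2 and 3, a protocol with fewer than $t_J\lfloor\ell_J/b\rfloor$ rounds succeeds with probability at most $1/2$ on the random instance. It therefore fails on some fixed instance. It remains to construct the functions $F_i$.

### C. Proof of Theorem 3

Use only the main tree, with $J=0$, $m_0=m$ and $t_0=\lceil c_0r(m)/\log n\rceil$. Set
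$$K=\lceil C/\eta\rceil,\qquad\rho=c\,n\eta/m,\qquad\ell_0=\ell=\big\lfloor\min\{\rho/200,\ c\sqrt{\eta\kappa}\}\big\rfloor.$$
We may assume $\ell\ge1$. Let $Z=24K\ell$ and $R=6Z\sqrt\ell$.

Labels lie in $\mathbb Z_K\times\mathbb Z_n$. The second component of $\iota_v$ numbers the parts. The first assigns each part in turn to the currently smallest of $K$ groups, so every group has at most $n/K+m$ agents.

In $\mathbb R^{n+1}$, with standard basis $e_*,(e_l)_{l\in\mathbb Z_n}$, put
$$p_l=(e_*+e_l)/\sqrt2,\qquad g_l(y)=\|y\|-p_l^Ty.$$
Let $\Phi(0)=0$ and $\Phi'(u)=(u/(1+u))^2$ for $u\ge0$. Each edge from $v$ to a child $w$ has blocks $y_a\in\mathbb R^{n+1}$, $a\in\mathbb Z_K$. An agent with label $(a,l)$ on this edge receives the convex terms
$$Kh\Big(\frac{s_v-s_w-\sum_{a'}e_*^Ty_{a'}}K\Big)+\sum_{a'\ne a}\Phi(\|y_{a'}\|)+\Big[\Phi(g_l(y_a))+\frac{\Phi(\|y_a\|)}\rho\Big].\tag{3}$$

*Balance.* On slack edges all agents have the same terms. Consider a block $y\ne0$ of a rigid edge, and let $M$ be the Hessian of $\Phi(\|y\|)$. Write $g=g_l(y)=\vartheta\|y\|$ with $\vartheta\in[0,2]$. For $z=z_1y/\|y\|+z_\perp$ with $z_\perp\perp y$, the Hessian form of $\Phi\circ g_l$ is
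$$\Phi''(g)(\vartheta z_1-p_l^Tz_\perp)^2+\Phi'(g)\|z_\perp\|^2/\|y\|.$$
We have $(p_l^Tz_\perp)^2\le2\vartheta\|z_\perp\|^2$ and $g\Phi''(g)\le2\Phi'(g)$. The form is therefore within a factor 9 of
$$\vartheta^2\Phi''(g)z_1^2+\Phi'(g)\|z_\perp\|^2/\|y\|.$$
These two coefficients are those of $M$ multiplied by $\beta^3$ and $\beta^2$, where $\beta=\vartheta(1+\|y\|)/(1+\vartheta\|y\|)$ lies between $\vartheta$ and 1. So the Hessian is always at most $CM$, and is at least $cM$ if $\vartheta\ge1/8$.

The vectors $p_l$ are $60^\circ$ apart, so $\vartheta<1/8$ for at most one $l$. Thus all agents outside one group have Hessian $M$. Inside that group the Hessians lie between $cM$ and $CM$, except that for at most $m$ agents the lower bound is $M/\rho$. By (2), the block is $C(1/K+m\rho/n)$-balanced. Our constants make this parameter at most $\eta_0/2$.

Finally, replace $\Phi(u)$ in (3) by $\Phi((u-\tau')_+)$, where $\tau'=c\eta_0\mu$. Since $\Phi''(0)=0$ and $|\Phi'''|\le2$, this changes each block Hessian by $O(\tau')$ in norm. After adding $\frac\mu2I$, the blocks are $\eta_0$-balanced. Conditions (a) and (b) now hold with $\tau=\tau'/(2\sqrt{n+1})$, $k=O(n)$ and $L_0=O(1)$, all coordinates of a term being its triggers.

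*Values.* On a rigid edge, at least half the agents lie outside any given group. The average term of block $y_a$ is therefore at least $(e_*^Ty_a-2)/8$. Summing along the spine,
$$h(Z-s_{\rm root})+\bar F\ge(Z-s_{\rm target}-2-4K\ell)/8,$$
which gives (c).

For (d), set the spine coordinates to $Z$. On each slack edge leaving the spine, with common label $(a,l)$, set $y_a=\sqrt2Zp_l$. Set everything else to zero. This point has squared norm at most $4\ell Z^2$ and value at most $\sqrt2\ell Z/\rho\le Z/128$.

The resulting condition number is $O(K\ell^2)\le\kappa$, and rescaling gives the prescribed $\mu$ and $L$. All parameters of Lemma 3 are polynomial in $n$, so Lemma 2 applies with $b=O(\log(nQ))$. ∎

### D. Proof of Theorem 4

Theorem 3 loses a factor $m$, because Assumption 2 allows $m$ agents to have low curvature together only by a factor of about $n\eta/m$. Masks remove this loss. On a rigid edge they supply the missing curvature, while on a slack edge they cost almost nothing. To distinguish the two cases through a mask, the agents must first find its target.

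*Parameters.* Let
$$\rho=\frac{c\,n\eta}{\log n},\quad\alpha=\frac c{\log^2n},\quad q=\frac\alpha{2\log_2n},\quad b=\lceil C\log^2(nQ)\rceil,\quad\delta_j=\frac{C2^j}{q\rho}.$$
Let $J$ be the largest integer with $2^J\le cq\rho/(b\log n)$. If $J<0$, then $\nu(n\eta)^2\le\Delta n\eta\le C\Delta\log^7(nQ)$ and the diameter bound suffices. Otherwise set
$$m_j=2^j,\quad t_j=\Big\lceil\frac{c_0\nu2^j}{\log n}\Big\rceil,\quad\ell_j=b2^{J-j}\ \ (j<J),\quad\ell_J=\Big\lfloor\frac\rho{800}\Big\rfloor.$$
Then $t_j\ell_j/b\ge t_J$ for $j<J$. Choosing the constant in $J$ last ensures that $\ell_J\ge b$, $b2^J\le\rho\le n/2$, and
$$\sum_{j<J}\delta_j\ell_j\le\tfrac12.\tag{4}$$
Put $\tau_j=(12n^2)^j$, $Z=32n^2\tau_J$ and $R=5Z(n+1)^{(J+1)/2}$. Define
$$\psi_j(z)=\tau_j\,h(z/\tau_j)^{1+\alpha}.$$
This function is $C^2$ and vanishes for $z\le\tau_j$. It satisfies
$$\psi_j(z)\ge z-3\tau_j,\qquad(\psi_j')^2\le\tfrac{1+\alpha}\alpha\psi_j\psi_j''.\tag{5}$$
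All arguments needed in (b) and (d) are $n^{O(\log n)}$, hence at most $e^{1/\alpha}$. For $\tau_j\le z\le e^{1/\alpha}$, direct differentiation gives
$$\psi_j(z)\le3z,\qquad\psi_j'(z)\le C,\qquad\psi_j''(z)\le C/z.\tag{6}$$
Fix also a $C^2$ function $\omega$ that equals $\log(3+a)$ for $a\ge-2$ and is constant for $a\le-3$.

*Construction.* Labels lie in $\mathbb Z_n$. Every vertex $v$ of every tree has a coordinate $s_v$, and every edge has coordinates $(a_l)_{l\in\mathbb Z_n}$. In a level-$j$ tree, each $a_l$ hosts one mask of every level $j'<j$ and serves as the root coordinate of those masks.

Each tree has a multiplier $\Pi$. For the main tree $\Pi=1$. A level-$j'$ mask hosted by a coordinate $a$ has the multiplier of its host tree times $\delta_{j'}e^{-q\omega(a)}$. A level-$j$ tree contributes the following functions $\phi$, with weights $w_i(\phi)$.

- For each edge from $v$ to a child $w$, the *coupling* $\Pi\,\psi_j(s_v-s_w-\sum_la_l)$, with weight 1.
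- For each edge and each $l$, the *wall* $\Pi\,\psi_j(a_l)$, with weight $1/\rho$ for agents whose label is $l$ and weight 1 for the others.
- For each leaf $w$ of a mask, the *anchor* $\Pi\,\psi_j(s_w)$, with the leaf's bit as its weight.

Let
$$F_i=\sum_\phi w_i(\phi)\,\phi+\Xi\sum_ah(-a)^2,$$
where $a$ ranges over edge coordinates and $\Xi$ is chosen below. The triggers of a term are the coordinates in the argument of $\psi_j$ or $h$. Condition (a) holds with $\tau=1/(n+2)$ and $k=O(n)$.

*Values.* Along the main spine, the couplings and walls have average weight at least $1/2$. There are at most $2n^2$ of them, and their arguments sum to $s_{\rm root}-s_{\rm target}$. By (5),
$$h(Z-s_{\rm root})+\bar F\ge\tfrac12(Z-s_{\rm target}-2-6n^2\tau_J),$$
which gives (c).

For (d), set the main spine to $Z$. On each slack edge leaving it, set $a_l=Z$ for the common label $l$, and repeat this procedure in all masks hosted by that $a_l$. The targets of these masks have anchors of weight 0. Set every other coordinate to zero. At most $2\prod_j(1+\ell_j)$ coordinates are nonzero, so the norm is at most $R/3$.

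Let $c_jZ$ be the cost of one such level-$j$ edge and its masks, divided by its multiplier. By (6),
$$c_j\le3/\rho+\sum_{j'<j}\delta_{j'}\ell_{j'}c_{j'}.$$
Induction and (4) give $c_j\le6/\rho$. The total is at most $6\ell_JZ/\rho\le Z/128$.

*Hessians of the terms.* Fix a point as in (b). For a set $\mathcal A$ of coordinates, let $\mathsf D_{\mathcal A}$ be diagonal, with entry $(1+|a|)^{-2}$ at each $a\in\mathcal A$ and zero elsewhere.

Consider $\phi=\Pi\psi_j(z)$, and let $\mathcal A$ be the set of at most $J$ host coordinates appearing in $\Pi$. Write dots for derivatives in a given direction, and put $X=-q\sum_{a\in\mathcal A}\omega'(a)\dot a$. The Hessian form of $\phi$ is
$$\Pi\Big[\psi_j''\dot z^2+2\psi_j'\dot zX+\psi_jX^2-q\psi_j\sum_{a\in\mathcal A}\omega''(a)\dot a^2\Big].\tag{7}$$
By (5), the first three summands total at least $-\psi_jX^2/\alpha$. Since $Jq/\alpha\le1/2$, the form (7) is at least
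$$q\,\phi\sum_{a\in\mathcal A}\big(-\omega''(a)-\tfrac12\omega'(a)^2\big)\dot a^2.$$
The coefficient in parentheses equals $\frac12(3+a)^{-2}$ for $a\ge-2$. It is bounded on $[-3,-2]$ and vanishes for $a\le-3$. Therefore
$$A_\phi:=\nabla^2\phi+C\phi\,\mathsf D_{\{a\in\mathcal A:\,a<-2\}}\ \succeq\ cq\,\phi\,\mathsf D_{\mathcal A}.\tag{8}$$
For a wall $\phi=\Pi\psi_j(a)$ we have $A_\phi=0$ if $a\le\tau_j$. Otherwise (6) and (7) give
$$A_\phi\preceq C\,\Pi\,a\,\mathsf D_{\mathcal A\cup\{a\}}.\tag{9}$$

The difference $\nabla^2F_i-\sum_\phi w_i(\phi)A_\phi$ is diagonal and supported on edge coordinates. Where $a\ge-2$, its entry is nonnegative and the same for all agents. Where $a<-2$, it is a common number of size at least $\Xi/2$, minus the corrections made in (8). At most $kP$ terms are nonzero, so these corrections total $n^{O(\log n)}$, independently of $\Xi$. A sufficiently large $\Xi=n^{O(\log n)}$ makes the difference positive semidefinite and $\eta_0$-balanced by (2).

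*Balance.* It remains to treat $\sum_\phi w_i(\phi)A_\phi$. Only walls of rigid edges have weights that depend on the agent. Call such a wall $\phi=\Pi\psi_j(a)$ *active* if $a>\tau_j$.

Take an active wall and its mask of level $j'<j$. Consider the couplings and walls along the spine of that mask, together with the anchor of its target. We call these *children* of $\phi$. The anchor has weight 1 because the host edge is rigid. Thus each child has weight 1 for all but at most $2^{j'}$ agents.

This mask supplies at most $2n^2$ children, and their arguments sum to $a$. Since $a>12n^2\tau_{j'}$ and $e^{-q\omega(a)}\ge c$, inequality (5) shows that their values sum to at least $c\,\Pi\delta_{j'}a$. Compare (8) for the children with (9) for $\phi$. By the choice of $\delta_{j'}$, we can choose $\beta_{\phi'}\ge0$ such that
$$A_{\phi'}\succeq\beta_{\phi'}A_\phi,\qquad\sum_{\text{children }\phi'\text{ in this mask}}\beta_{\phi'}=2^{j'}/\rho.\tag{10}$$

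Each term has at most one parent. Define $M_\phi=A_\phi$ for terms without a parent, and recursively $M_{\phi'}=A_{\phi'}-\beta_{\phi'}M_\phi$ for children of $\phi$. By induction $0\preceq M_\phi\preceq A_\phi$, and
$$\sum_\phi w_i(\phi)A_\phi=\sum_\phi\tilde w_i(\phi)M_\phi,\qquad\tilde w_i(\phi)=w_i(\phi)+\sum_{\text{children }\phi'\text{ of }\phi}\beta_{\phi'}w_i(\phi').$$
Unless $\phi$ is an active wall, either $M_\phi=0$ or its weights are the same for all agents.

For an active wall of level $j$, put $W=1+\sum_{j'<j}2^{j'}/\rho\le2$. Then
$$1/\rho\le\tilde w_i\le W,\qquad\sum_i(W-\tilde w_i)\le W2^j\le2\rho.$$
Let $\mathcal B$ be the set of at most $2^j$ agents with $w_i(\phi)=1/\rho$. Outside $\mathcal B$ we have $\tilde w_i\ge1$, so $W/\tilde w_i-1\le W-\tilde w_i$.

By (10) and Markov's inequality, the level-$j'$ mask contributes at least $2^{j'-1}/\rho$ to $\tilde w_i$ for all but at most $2^{j'+1}$ agents. Hence the $u$-th smallest weight in $\mathcal B$ is at least $u/(8\rho)$. This is immediate for $u\le2$, and otherwise follows by taking $2^{j'+1}<u\le2^{j'+2}$. Therefore
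$$(\operatorname{avg}_i\tilde w_i)(\operatorname{avg}_i1/\tilde w_i)\le\operatorname{avg}_i\frac W{\tilde w_i}\le1+\frac{2\rho+16\rho(1+\log n)}n\le1+\eta_0.$$
By (2), condition (b) holds, with $L_0=n^{O(\log n)}$.

*Round count.* Lemma 3 gives $d,\kappa\le n^{C\log n}$ and $Q'\le Qn^{C\log n}$. These bounds are uniform in $b$, so our choice of $b$ satisfies Lemma 2. The number of rounds is at least
$$t_J\Big\lfloor\frac{\ell_J}b\Big\rfloor\ge\frac{c\,\nu\,2^J\rho}{b\log n}\ge\frac{c\,\nu\,(n\eta)^2}{\log^{11}(nQ)}.\qquad∎$$

*Remark 2.* The hard costs have rapidly varying Hessians, which Assumptions 1 and 2 permit. The lower bounds are therefore compatible with the fast local rates of [2], [3]. They show that those rates cannot be made global from the harmonic premise alone, even if agents exchange entire Hessians.

## VI. Conclusions

When the harmonic and arithmetic Hessian means agree within a factor $1+\eta\le2$, a condition-free global guarantee costs $\tilde\Theta(\Delta+n\eta\,r(n\eta))$ rounds on graphs with comparable ball sizes or polylogarithmic diameter. In the latter case, the complexity for given $\kappa$ is $\tilde\Theta(1+\min\{n\eta,\sqrt{\eta\kappa}\})$. Three questions remain open: the joint dependence on $\kappa$ and topology for rings and grids, the complexity on graphs with very uneven balls, and whether a fixed mixing matrix can replace the trees used by our algorithms.

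## References

[1] A. Maritan, G. Sharma, L. Schenato, and S. Dey, "Network-GIANT: Fully distributed Newton-type optimization via harmonic Hessian consensus," arXiv:2305.07898, 2023.

[2] S. Wang, F. Roosta-Khorasani, P. Xu, and M. W. Mahoney, "GIANT: Globally improved approximate Newton method for distributed optimization," *NeurIPS*, 2018.

[3] S. Das, L. Schenato, and S. Dey, "On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm," arXiv:2602.14830, 2026.

[4] Y. Tian, G. Scutari, T. Cao, and A. Gasnikov, "Acceleration in distributed optimization under similarity," *AISTATS*, 2022.

[5] X. Jiang, A. Rodomanov, and S. U. Stich, "Stabilized proximal-point methods for federated optimization," *NeurIPS*, 2024.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

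[7] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[8] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, 2018.

[9] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," *ICML*, 2020.

[10] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Math. Program.*, 2022.

[11] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476, 2026.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

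[13] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[14] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, 1992.

[15] S. J. Reddi, J. Konečný, P. Richtárik, B. Póczos, and A. Smola, "AIDE: Fast and communication efficient distributed optimization," arXiv:1608.06879, 2016.

[16] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[18] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," *FOCS*, 1996.

[19] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, 2004.
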